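# Combinatorial Selection Beyond the Reach of Tractable Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured sparse signals are recovered either by minimizing a convex regularizer tailored to the structure, or by selecting supports combinatorially. We prove that, in polynomial time, the first approach cannot replace the second. Assume that one-way functions exist, and fix $\eta>0$. We construct a combinatorial sparsity model (CSM) whose $k$-sparse signals in $\mathbb R^n$ are stably recovered by a greedy algorithm from $(1+\eta)k$ Gaussian measurements. On the same model, every tractable convex regularizer needs $(2-\eta)k\log(n/k)=\Theta(k\log n)$ measurements. Both constants are optimal: the algorithm does as well as knowing the support, and no tractable regularizer does better than ignoring the model. Assuming local pseudorandom generators, a gap of the same order holds for the hierarchical models that underlie overlapping group norms. Outside the class of CSMs, the gap grows to $n^\eta$ versus $\Omega(n)$.

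## I. Introduction

Given observations $y=\Phi x^*+\varepsilon\in\mathbb R^m$ of a sparse vector $x^*\in\mathbb R^n$, convex regularization returns

$$\hat x\in\arg\min\{R(x):\ \|y-\Phi x\|_2\le\sigma\}.\tag{1}$$

With $R=\|\cdot\|_1$ this is a form of the LASSO [1], which recovers a $k$-sparse vector from $(2+o(1))k\log(n/k)$ noiseless Gaussian measurements [2]. If the support is known to lie in one of $M$ given sets of size $k$, exhaustive search needs only $O(k+\log M)$ measurements [3]. Structure can thus be worth a factor of $\log(n/k)$, and the problem is to collect this factor efficiently.

One line of work designs $R$ to fit the structure, using overlapping groups, submodular functions or atomic norms [2], [4], [5]. Another selects supports with discrete algorithms [3], [6], [7]. When they introduced the CLASH algorithm, Kyrillidis and Cevher [8] argued that convex designs are not enough and that explicit combinatorial selection is needed. Their evidence for an advantage was numerical. A proof has to rule out every efficient regularizer, including those not yet invented.

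Earlier negative results do not do this. They concern convex envelopes of given penalties [9], or combinations of given norms [10]. Celentano and Montanari [11] separate all permutation-invariant convex penalties from message passing. Their gap is unconditional, but it comes from knowing the distribution of the coefficients, in the regime where $m$ is proportional to $n$. The search for the best regularizer of a model is formalized in [12], without a constraint on running time.

In this paper we prove the contention of [8] under standard cryptographic assumptions, with the largest gap that a CSM allows. We exhibit models on which a greedy algorithm needs $(1+\eta)k$ measurements for arbitrary coefficients. On these models, with $o(k\log n)$ measurements, every tractable convex regularizer is essentially no more accurate than the estimate $\hat x=0$. The regularizer need not be a norm, need not be symmetric, and may be designed with unlimited preprocessing.

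The mechanism is as follows. Each support in our models is easy to locate, because it leaves whole groups of coordinates empty. However, suitable disjoint supports combine into a set that looks random to every efficient observer. A convex set that contains the signals also contains their averages. If it is tractable, it must then correlate with truly random vectors, and this makes it wide enough to explain any data.

Several ingredients come from elsewhere. Hiding a structure to rule out efficient certificates is known as quiet planting [13]. A gap between fragile and certifying algorithms was found for sparse PCA in [14], in the low-degree model. We intersect outputs of a local generator as Applebaum [15] does for the densest sub-hypergraph problem. Our selection rule is related to diagonal thresholding [16] and to structured greedy pursuit [7].

Section II fixes the definitions, and Section III introduces pseudorandom tilings and our two models. Section IV gives the algorithm and the main theorems, and Section V assembles the proof. Section VI concludes. The remaining proofs are in the Appendix.

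## II. Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. For a compact set $K$, let $h_K(u)=\max_{z\in K}\langle u,z\rangle$ and $w(K)=\mathbb E\,h_K(g)$, where $g$ is standard Gaussian. All objects depend on $n$, which tends to infinity along an infinite set of integers. We write w.h.p. for "with probability $1-o(1)$".

**Combinatorial notions of sparsity:** As in [8], a CSM $\mathcal C_k$ is a family of subsets of $[n]$ of size at most $k$ that is closed under taking subsets. The values of a signal on its support are unrestricted.

**Convex regularizers:** A *regularizer* is a lower semicontinuous convex function $R:\mathbb R^n\to[0,\infty]$ that vanishes exactly at the origin. It may depend on the model, but not on $\Phi$ or $y$. For $\lambda<\infty$, the sublevel sets $B_\lambda=\{R\le\lambda\}$ are compact.

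**Definition 1 (Tractability).** A regularizer is *tractable* if there is a constant $c$ with the following property. For every $n$ and every $\lambda>0$, some Boolean circuit of size $n^c$ computes $\operatorname{dist}^2(v,B_\lambda)$ to within $1/n$, for all vectors $v$ whose entries are ratios of $n$-bit integers.

This only asks for the value of $\min\{\|y-\Phi x\|^2:R(x)\le\lambda\}$ when $\Phi$ is the identity. By the ellipsoid method [17], it holds for every norm that can be evaluated to a prescribed number of bits in polynomial time and is within a factor $2^{\mathrm{poly}(n)}$ of $\|\cdot\|$.

**Definition 2 (Solutions).** A vector $\hat x$ with $R(\hat x)<\infty$ is an *$R$-solution* if it minimizes $R$ on $\{z:\Phi z=\Phi\hat x\}$ and satisfies $\|\Phi\hat x\|\le\|y\|$.

Every finite-valued minimizer of (1) is an $R$-solution. So is every minimizer of $\|y-\Phi x\|^2+\mu R(x)$ with $\mu>0$, and every minimizer of $\|y-\Phi x\|$ over $B_\lambda$ with least $R$. The first condition is clear. For the second, if $\|\Phi\hat x\|>\|y\|$, then shrinking $\hat x$ slightly lowers both the residual and $R$. The parameters $\sigma,\mu,\lambda$ may be tuned from the data in any way.

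**Properties of the regression matrix:** The entries of $\Phi\in\mathbb R^{m\times n}$ are i.i.d. $N(0,1/m)$. We use three standard facts.

* **(P1)** Let $K$ be compact and contained in the ball of radius $r$. With probability at least $1-e^{-\zeta^2/2}$,
$$\min_{\|v\|=1}\max_{z\in K}\langle v,\sqrt m\,\Phi z\rangle\ge w(K)-r(\sqrt m+\zeta).$$
This is Gordon's comparison [18] with the process $\langle g,z\rangle+r\langle g',v\rangle$, followed by Gaussian concentration.
* **(P2)** For a fixed set of at most $k\le m$ columns, all singular values lie within $(\sqrt k+\zeta)/\sqrt m$ of $1$, with probability at least $1-2e^{-\zeta^2/2}$ [19].
* **(P3)** If $d\log n=o(m)$, then w.h.p. $\Phi$ has restricted isometry constant $\delta_{4d}\le0.1$. In that case, for every $d$-sparse $x$ and every $e$, CoSaMP applied to $\Phi x+e$ in exact arithmetic reaches error at most $20\|e\|$ in $6(d+1)$ iterations [20].

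**Hardness assumptions:** The *advantage* of a circuit on two distributions is the difference of its acceptance probabilities. Two distributions are *indistinguishable* if every polynomial-size circuit family has advantage $o(1)$. A generator with a $\kappa$-bit seed is *secure* if every such family has advantage $\kappa^{-\omega(1)}$ between its output and a uniform string. Each lower bound below uses one of two assumptions.

* **(OWF)** There is a one-way function secure against polynomial-size circuits. Equivalently [21], for every constant $c$ there is a secure polynomial-time generator with $\kappa^c$ output bits.
* **(LOC)** For some $c>1$ there is a secure generator with $\kappa^c$ output bits, each depending on a bounded number of seed bits.

Assumption (LOC) is widely used in cryptography and learning theory [15], [22], [23]. Its standard candidate is Goldreich's generator on a random hypergraph [24], [25].

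## III. Pseudorandom tilings of CSMs

The following property is what defeats convex regularization.

**Definition 3 (Pseudorandom tiling).** Suppose that $k,Q\to\infty$, $\rho\to0$ and $Qk=(1+o(1))\rho n$. Let $D_0\subseteq[n]$ contain each index independently with probability $\rho$. A *pseudorandom tiling of density $\rho$* is a random family of disjoint sets $S_1,\dots,S_Q\in\mathcal C_k$, called tiles, whose union $D$ is indistinguishable from $D_0$.

Since a small circuit can compute cardinalities, every such tiling satisfies

$$\mathbb E|D|=(1-o(1))Qk.\tag{2}$$

### A. Example CSMs with pseudorandom tilings

Both examples come with groups $\mathcal G_v\subseteq[n]$, indexed by a set $V$ of size $N$. For $A\subseteq V$, let
$$E(A)=[n]\setminus\bigcup_{v\notin A}\mathcal G_v$$
be the set of coordinates that remain when the groups outside $A$ are switched off.

**Interaction models:** Fix $t\ge2$. Let $H$ be a $t$-partite hypergraph on $V=V_1\cup\dots\cup V_t$, with edges indexed by $[n]$ and each edge having one vertex in each part. Let $\mathcal G_v$ be the set of edges containing $v$, so that $E(A)$ is the set of edges inside $A$. Define
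$$\mathcal C_k=\{S:\ S\subseteq E(A)\text{ for some }A\text{ with }|E(A)|\le k\}.$$
Vertices represent features and edges represent candidate interactions. An interaction can be active only if all its features are, which is the strong hierarchy rule [26]. The sets $E(A)$ are also the supports promoted by the overlapping group norm $\sum_v\|x_{\mathcal G_v}\|$ of [4].

We call $H$ *pseudorandom* if the following conditions hold.

1. $N\le n^{1/20}$, and all degrees are at most $n^{1-\gamma}$ for a constant $\gamma\in(0,1/20]$.
2. There is a predicate $P:\{0,1\}^t\to\{0,1\}$ with the following property. Put independent uniform bits on the vertices and apply $P$ on each edge. Then polynomial-size circuits have advantage $o(1/\log n)$ between these $n$ bits and uniform bits.

For such an $H$, let $q$ be the largest power of two with $q^t\le n^{\gamma/3}$. Set $k=\lceil(1+1/\log n)n/q^t\rceil$ and $\alpha=1/t$.

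**Lemma 1.** *Under (LOC), pseudorandom hypergraphs exist.*

The conjectured security of Goldreich's generator would give more: a typical random $t$-partite hypergraph with $N^{20}$ edges qualifies when $t$ is a large constant.

**Keyed models:** Assume (OWF) and fix an integer $a\ge40$. For a prime $p$, let $n=p^a$ and $\kappa=\lfloor\sqrt p\rfloor$. Partition $[n]$ into groups of equal size, indexed by $V=\mathbb F_p^2$. Let $\ell=\lfloor\frac1{20}\log_2n\rfloor$ and $\rho=2^{-\ell}$.

Use a secure generator to stretch a seed $s\in\{0,1\}^\kappa$ into $\ell$ bits per coordinate. Let $D(s)$ be the set of coordinates whose bits all equal $1$. Call $s$ *good* if $D(s)$ has at most $b=\lceil(1+1/\log n)\rho n/p^2\rceil$ elements in each group. For $c\in\mathbb F_p$, put
$$f_{s,c}(X)=c+\sum_{i=1}^\kappa s_iX^i,\qquad S(s,c)=D(s)\cap\bigcup_{j\in\mathbb F_p}\mathcal G_{(j,f_{s,c}(j))}.$$
The model consists of all subsets of the sets $S(s,c)$ with $s$ good. Thus the occupied groups form a Reed–Solomon encoding of the seed. Set $k=pb$ and $\alpha=a/(a+20)$.

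**Lemma 2.** *Both models satisfy $N\le n^{1/20}$, $k\ge n^{0.9}$ and $\log(n/k)=\Theta(\log n)$. Both have a pseudorandom tiling with*
$$\log(1/\rho)=(\alpha+o(1))\log(n/k).$$

### B. How about approximate projections?

A CSM has the property PMAP$_\epsilon$ of [8] if $\max_{S}\|x_S\|^2$ can be efficiently approximated within a factor $1-\epsilon$. A tiling rules this out, even if the output may come from a moderately larger model as in [6].

**Proposition 1.** *Let $\mathcal C_k$ have a pseudorandom tiling of density $\rho$, and fix $\epsilon<1$. Suppose that a polynomial-size circuit maps each $x\in\{0,1\}^n$ to a set $\hat S$ in a CSM $\mathcal C'$, with $\|x_{\hat S}\|^2\ge(1-\epsilon)\max_{S\in\mathcal C_k}\|x_S\|^2$. Then*
$$\log|\mathcal C'|\ge(1-\epsilon-o(1))\,k\log(1/\rho).$$

On our models, the measurement bounds of [3], [6], [8] are therefore of order at least $k\log n$ whenever the projection is efficient. We need a selection rule that does not project.

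## IV. The energy pursuit algorithm

Fix $\eta\in(0,1]$ and let $m\ge(1+\eta)k$. Split the rows of $(\Phi,y)$ into:

* $2N$ *probe blocks* $(\Phi_i,y_i)$ and $(\Phi_i',y_i')$, for $0\le i<N$, of $m_1=\lfloor\eta m/(16N)\rfloor$ rows each;
* a *validation block* of $\lfloor\eta m/8\rfloor$ rows;
* a *fitting block* of the remaining rows, which number at least $(1-\eta/4)m\ge(1+\eta/2)k$.

Rescale each block so that its entries have variance one over its number of rows.

The routine $\mathrm{Fit}(A)$ uses only the fitting block and returns a vector supported in $E(A)$.

* *Interaction models.* If $|E(A)|\le k$, solve least squares on $E(A)$.
* *Keyed models, $|A|\le\kappa$.* Run CoSaMP with sparsity $\kappa b$ and restrict the result to $E(A)$.
* *Keyed models, $|A|>\kappa$.* Test by interpolation whether $A$ lies on the graph of some $f_{s,c}$ with $s$ good. If so, solve least squares on $S(s,c)\cap E(A)$.

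In all other cases it returns $0$.

> **Algorithm 1 (Energy pursuit).**
>
> **Initialize:** $A_0\leftarrow\emptyset$.
>
> **For** $i=0,\dots,N-1$:
> 1. $x_i\leftarrow\mathrm{Fit}(A_i)$.
> 2. $u\leftarrow\Phi_i^T(y_i-\Phi_ix_i)$ and $u'\leftarrow\Phi_i'^T(y_i'-\Phi_i'x_i)$.
> 3. $A_{i+1}\leftarrow A_i\cup\{v\}$, where $v\notin A_i$ maximizes $T_v=\langle u_{\mathcal G_v},u'_{\mathcal G_v}\rangle$.
>
> **Output:** among $x_0,\dots,x_{N-1}$ and $x_N=\mathrm{Fit}(A_N)$, the vector with the least residual on the validation block.

The algorithm takes polynomially many arithmetic operations. Step 3 uses two independent gradients so that $T_v$ is an unbiased estimate of the residual energy in $\mathcal G_v$.

**Theorem 1 (Separation).** *Let $\mathcal C_k$ be a keyed model, or the interaction model of a pseudorandom hypergraph. Let $R$ be any tractable regularizer. Fix $\eta\in(0,1]$, $\delta\in(0,1)$ and $\nu\ge0$.*

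*(i) Let $m\ge(1+\eta)k$. For every $x^*$ with support in $\mathcal C_k$ and every $\varepsilon$, both independent of $\Phi$, Algorithm 1 w.h.p. returns $\hat x$ with $\|\hat x-x^*\|\le C_\eta\|\varepsilon\|$. The constant $C_\eta$ depends only on $\eta$.*

*(ii) Let*
$$m\le(2-\eta)\,\alpha\left(\frac{1-\delta}{1+\delta+\nu}\right)^2k\log(n/k).$$
*There is a fixed nonzero $x^*\in\{0,\pm1\}^n$ with support in $\mathcal C_k$ such that, w.h.p.,*
$$\|\hat x-x^*\|>\delta\|x^*\|\quad\text{for every }\|\varepsilon\|\le\nu\|x^*\|\text{ and every }R\text{-solution }\hat x.\tag{3}$$

*(iii) Let $m=o(k\log n)$. Then (3) holds w.h.p. for a random $x^*$, obtained by putting uniform signs on a uniformly chosen tile of the tiling in Lemma 2.*

Take $\nu=0$, $\delta$ small and $a$ large. Under (OWF), tractable regularizers then need $(2-\eta)k\log(n/k)$ measurements for exact recovery, for any prescribed $\eta>0$. The constant $2$ is optimal, because the plain LASSO attains it. The constant $1$ in (i) is optimal, because by (2) the model contains a subspace of dimension $(1-o(1))k$.

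Part (i) uses no hardness assumption. It holds for every interaction model with $N\le n^{1/20}$ and $k\ge n^{0.9}$.

**Remark 1 (The obstruction is computational).** Both models have $\log M=o(k)$. The convex hull of their unit-norm signals therefore has width at most $\sqrt k+\sqrt{2\log M}=O(\sqrt k)$. By the $M^*$ bound [27], minimizing its gauge on noiseless data gives expected relative error $O(\sqrt{k/m})$. Hence (ii) is false without tractability.

For signal sets that are not CSMs, the LASSO no longer limits the gap.

**Theorem 2 (General models).** *Assume (OWF) and fix $\eta\in(0,1)$. There is a set $\mathcal X\subseteq\{\pm1\}^n$ with the following properties. A polynomial-time algorithm recovers each $x^*\in\mathcal X$ w.h.p. from $m\ge n^\eta$ noiseless measurements. For every tractable $R$ and $m\le n/50$, some $x^*\in\mathcal X$ satisfies (3) w.h.p. with $\delta=1/2$ and $\nu=0$.*

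## V. Proof of Theorem 1

### A. Selection succeeds

Here $C$ denotes constants that depend only on $\eta$. Let
$$A^*=\{v:x^*_{\mathcal G_v}\ne0\},\qquad e(A)=\|x^*-x^*_{E(A)}\|.$$
Note that $e(A^*)=0$.

**Lemma 3 (Fitting, Step 1).** *W.h.p., every $A\subseteq A^*$ satisfies $\|\mathrm{Fit}(A)-x^*\|\le C(e(A)+\|\varepsilon\|)$.*

The residual is thus comparable to the part of the signal not yet selected. This lets the algorithm find arbitrarily small coefficients once it has found the larger ones.

**Lemma 4 (Selection, Steps 2 and 3).** *W.h.p., some $i\le N$ has $A_i\subseteq A^*$ and $e(A_i)\le\|\varepsilon\|$.*

*Proof of (i).* By Lemmas 3 and 4, some iterate has error at most $C\|\varepsilon\|$. The validation block is independent of the iterates. By the chi-square tail bound, w.h.p. it preserves all $N+1$ norms $\|x_i-x^*\|$ within a factor $2$. Its rescaled noise has norm at most $C\|\varepsilon\|$. The output therefore has error at most $4\min_i\|x_i-x^*\|+4C\|\varepsilon\|$. ∎

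### B. Convex regularization fails

For $0<\lambda<\infty$ and an integer $1\le r\le n$, both depending on $n$, define
$$K=B_\lambda\cap\{z:\|z\|\le r\},\qquad F(T)=\mathbb E_\xi\,h_K(\xi_T)\quad(T\subseteq[n]),$$
where $\xi$ is uniform on $\{\pm1\}^n$. Since $0\in K$, both $h_K$ and $F$ are nonnegative.

**Lemma 5 (Support function).** *A polynomial-size circuit computes $h_K$ on $\{0,\pm1\}^n$ to within $2$.*

Consequently, $K$ cannot treat $D$ differently from a truly random set.

**Lemma 6 (Inherited width).** *For a pseudorandom tiling of density $\rho$,*
$$w(K)\ge\sqrt{2\log(1/\rho)}\,\big(\mathbb E\min\{F(D),k\}-o(k)\big).$$

Next, convexity makes $F(D)$ large when $B_\lambda$ comes close to the model signals. Let $\mathcal X$ be the set of vectors in $\{0,\pm1\}^n$ with support in $\mathcal C_k$, and define
$$R_\delta(x)=\min\{R(z):\|z-x\|\le\delta\|x\|\}.$$
Since $\delta<1$, we have $R_\delta(x)>0$ for $x\neq0$.

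**Lemma 7 (Averaging over tiles).** *Fix a realization of the tiling.*

*(a) If $r\ge2\sqrt k$, then $F(D)\ge\frac{1-\delta}Q\sum_c|S_c|\;\mathbb P_\xi\{R_\delta(\xi_{S_c})\le\lambda\}$.*

*(b) If $R_\delta\le\lambda$ on $\mathcal X$ and $r\ge(\delta+Q^{-1/4})\sqrt k$, then $F(D)\ge(1-\delta)|D|/Q-kQ^{-1/4}$.*

Both right-hand sides are at most $k$, so they also bound $\min\{F(D),k\}$ from below.

**Lemma 8 (Wide sets explain the data).** *Fix $x^*$ and suppose that*
$$w(K)>(r+\|x^*\|)(\sqrt m+\zeta)+\nu\sqrt m\,\|x^*\|.\tag{4}$$
*With probability at least $1-2e^{-\zeta^2/2}$, for every $\|\varepsilon\|\le\nu\|x^*\|$, every $R$-solution has $R(\hat x)<\lambda$.*

If also $R_\delta(x^*)\ge\lambda$, this conclusion implies (3).

*Proof of (ii).* Let $x^*$ maximize $R_\delta$ over $\mathcal X$, and put $\lambda=R_\delta(x^*)>0$. If $\lambda=\infty$, then (3) is immediate. Otherwise take $r=\lceil(\delta+Q^{-1/4})\sqrt k\rceil$. Lemma 7(b), equation (2) and Lemmas 2 and 6 give
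$$w(K)\ge(1-\delta-o(1))\,k\sqrt{2\alpha\log(n/k)}.$$
With $\zeta=k^{1/4}$, the right-hand side of (4) is at most
$$(1+\delta+\nu+o(1))\sqrt{km}+O(k^{3/4})\le(1-\delta+o(1))\,k\sqrt{(2-\eta)\alpha\log(n/k)}.$$
So (4) holds for large $n$, and Lemma 8 gives (3). ∎

*Proof of (iii).* Fix $\beta\in(0,1)$. Let $\lambda$ be the least value with $\mathbb P\{R_\delta(x^*)\le\lambda\}\ge\beta$. Then $\mathbb P\{R_\delta(x^*)\ge\lambda\}>1-\beta$. We have $\|x^*\|^2\le k$, and $\mathbb E\|x^*\|^2=(1-o(1))k$ by (2). In particular $x^*\ne0$ w.h.p., so $\lambda>0$ for large $n$.

If $\lambda=\infty$, then (3) holds whenever $R_\delta(x^*)\ge\lambda$. Otherwise take $r=\lceil2\sqrt k\rceil$. Lemma 7(a) gives
$$\mathbb E\min\{F(D),k\}\ge(1-\delta)\,\mathbb E\big[\|x^*\|^2\,\mathbf 1\{R_\delta(x^*)\le\lambda\}\big]\ge(1-\delta)(\beta-o(1))k.$$
Hence $w(K)=\Omega(k\sqrt{\log n})$, and (4) holds with $\zeta=k^{1/4}$ for every value of $x^*$. Thus (3) holds with probability at least $1-\beta-o(1)$. Since $\beta$ is arbitrary, the claim follows. ∎

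## VI. Conclusions

Under standard hardness assumptions, some support structure can be used in full by an efficient selection rule and not at all, to leading order, by any efficient convex regularizer. A gap of the same order occurs in the hierarchical models for which overlapping group norms were designed. By Proposition 1, efficient approximate projection is also not necessary for efficient recovery.

The results are asymptotic, and we have not optimized the exponents. Algorithm 1 is guaranteed for each fixed signal and noise vector, not for all of them at once. The lower bounds do not cover procedures that rebuild the regularizer from $(\Phi,y)$, since these can simulate any decoder. Finally, our argument does not apply to models with an efficient exact projection, so it does not separate CLASH itself from convex regularization.

## Appendix

### A. Proofs for Section III

*Proof of Lemma 1.* Compose the generator of (LOC) with itself a bounded number of times and truncate. This gives a secure generator with $\kappa^{50}$ outputs and bounded locality. After adding dummy inputs, each output applies a predicate to an ordered tuple of exactly $t\ge2$ distinct seed bits.

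Keep the outputs that use the most common predicate, which are at least a $2^{-2^t}$ fraction. Assign each seed bit at random to one of $t$ parts, and keep the outputs whose $j$-th input lies in part $j$ for all $j$. Some assignment keeps at least a $t^{-t}$ fraction.

Finally, take $\kappa$ disjoint copies with independent seeds. Discarding outputs preserves security, and so does taking copies, by a hybrid argument. The resulting hypergraph has $N=\kappa^2$ vertices, $n=\Theta(\kappa^{51})$ edges, and degrees at most $n/\kappa\le n^{1-1/51}$. ∎

*Proof of Lemma 2.* **Interaction models.** Write $q=2^\ell$. Give each vertex an independent uniform color in $\{0,1\}^\ell$, which we view as $\ell$ independent seeds. For a tuple of colors $c=(c_1,\dots,c_t)$, let $A_c$ consist of the vertices of $V_j$ with color $c_j$, for all $j$. The sets $E(A_c)$ partition $[n]$, and each has expected size $n/q^t$.

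Recoloring $v$ changes $|E(A_c)|$ by at most $\deg v$, and $\sum_v(\deg v)^2\le tn^{2-\gamma}$. McDiarmid's inequality gives
$$\mathbb P\{|E(A_c)|>k\}\le\exp\left(-\frac{2n^{\gamma}}{t\,q^{2t}\log^2n}\right)\le\exp\left(-\frac{2n^{\gamma/3}}{t\log^2n}\right).$$
So w.h.p. all $q^t$ of these sets belong to $\mathcal C_k$.

Take as tiles the sets $E(A_c)$ for which $P$ equals $1$ in each of the $\ell$ bit positions of $c$. In the exceptional event, make all tiles empty. The predicate is balanced for large $n$, since otherwise a single output bit would give advantage at least $2^{-t}$. Hence $Q=q^{t-1}$.

Outside the exceptional event, $D$ is the set of edges on which all $\ell$ output strings equal $1$. Replace these strings one at a time by uniform strings. This turns $D$ into $D_0$ with $\rho=1/q$, at a total advantage of $\ell\cdot o(1/\log n)=o(1)$. Finally, $Qk=(1+o(1))\rho n$, $k\ge n^{1-\gamma/3}$, and
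$$\log(n/k)=t\log q-o(1)=\tfrac\gamma3\log n-O(1).$$

**Keyed models.** For a uniform seed, $D(s)$ is indistinguishable from $D_0$. Since $\rho n/p^2\ge n^{0.9}$, Chernoff's bound shows that w.h.p. $D_0$ has at most $b$ elements in every group. A small circuit can test this, so $s$ is good w.h.p.

For good $s$, take the tiles $S(s,c)$ with $c\in\mathbb F_p$. Otherwise take empty tiles. The graphs of the $f_{s,c}$ partition $\mathbb F_p^2$, so for good $s$ the tiles partition $D(s)$. Here $Q=p$ and $N=p^2\le n^{1/20}$. Also $k=(1+o(1))\rho n/p$ and $k\ge\rho n/p\ge n^{0.9}$. Finally,
$$\log(1/\rho)=\left(\tfrac1{20}+o(1)\right)\log n,\qquad\log(n/k)=\left(\tfrac1{20}+\tfrac1a+o(1)\right)\log n.\qquad∎$$

*Proof of Proposition 1.* Some tile has at least $|D|/Q$ elements. On the indicator vector of $D$, the circuit therefore returns $\hat S$ with $|\hat S\cap D|\ge(1-\epsilon)|D|/Q$. A small circuit can test this inequality, so it also holds w.h.p. on input $D_0$.

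Since $\mathcal C'$ is closed under subsets, $D_0$ w.h.p. contains a member of $\mathcal C'$ of size at least $(1-\epsilon-o(1))k$. By the union bound, this has probability at most $|\mathcal C'|\rho^{(1-\epsilon-o(1))k}$. ∎

### B. Proofs for Section V-A

*Proof of Lemma 3.* Let $\Psi$ and $\varepsilon'$ be the matrix and noise of the fitting block, so $\|\varepsilon'\|\le2\|\varepsilon\|$. Choose a set $S\supseteq\operatorname{supp}(x^*)$ of size at most $k$ from the definition of the model. It is $E(A^\circ)$ for some $A^\circ$ in the interaction model, and $S(s,c)$ in the keyed model. By (P2), w.h.p. the columns of $\Psi$ indexed by $S$ have all singular values in $[1/C,3]$.

For every $A$, the fitting data equal $\Psi x^*_{E(A)}+e_A$, where
$$\|e_A\|=\|\Psi(x^*-x^*_{E(A)})+\varepsilon'\|\le3e(A)+2\|\varepsilon\|.$$
It suffices to show that $\|\mathrm{Fit}(A)-x^*_{E(A)}\|\le C\|e_A\|$ for all $A\subseteq A^*$.

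In the interaction model, $A\subseteq A^*\subseteq A^\circ$, so $E(A)\subseteq S$. In the keyed model, $A$ lies on the graph of $f_{s,c}$, so interpolation finds $(s,c)$ when $|A|>\kappa$. In both cases we solve least squares on $S\cap E(A)$, and the lower bound on the singular values gives the claim.

In the keyed model with $|A|\le\kappa$, the vector $x^*_{E(A)}$ is $\kappa b$-sparse. Since $\kappa b\log n\le(k/\sqrt p)\log n=o(k)$, (P3) gives error at most $20\|e_A\|$. Restricting to $E(A)$ does not increase this error. ∎

*Proof of Lemma 4.* Condition on a fitting block that satisfies Lemma 3, and on the probe blocks used before round $i$. Suppose that $A_i\subseteq A^*$ and $e:=e(A_i)>\|\varepsilon\|$. Put $h=x^*-x_i$, so $\|h\|\le Ce$. The rescaled noise $\varepsilon_i$ of a probe block satisfies $\|\varepsilon_i\|^2\le CNe^2$.

The vector $u=\Phi_i^T\Phi_ih+\Phi_i^T\varepsilon_i$ has mean $h$ and covariance
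$$\frac{(\|h\|^2+\|\varepsilon_i\|^2)I+hh^T}{m_1}\preceq\frac{CNe^2}{m_1}I.$$
The independent vector $u'$ has the same mean and obeys the same bound. Therefore
$$\mathbb ET_v=\|h_{\mathcal G_v}\|^2,\qquad\operatorname{Var}T_v\le CN^2e^4\left(\frac1{m_1}+\frac n{m_1^2}\right)\le CN^2e^4n^{-0.7},$$
where we used $m_1\ge n^{0.85}/C$.

For $v\notin A_i$, the iterate $x_i$ vanishes on $\mathcal G_v$, so $\mathbb ET_v=\|x^*_{\mathcal G_v}\|^2$. This mean is zero if $v\notin A^*$. It is at least $e^2/N$ for some $v\notin A_i$, because these groups cover the complement of $E(A_i)$.

By Chebyshev's inequality, $|T_v-\mathbb ET_v|<e^2/(2N)$ for all $v$, except with probability $CN^5n^{-0.7}$. On this event $A_{i+1}\subseteq A^*$. The total failure probability over all rounds is at most $CN^6n^{-0.7}\le Cn^{-0.4}$. Since $e(A^*)=0$, the inequality $e(A_i)\le\|\varepsilon\|$ is reached within $|A^*|$ rounds. ∎

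### C. Proofs for Section V-B

*Proof of Lemma 5.* For $\mu\ge0$, let
$$\psi(\mu)=\max_{z\in B_\lambda}\big[\langle u,z\rangle+\mu(r^2-\|z\|^2)\big].$$
The origin lies in $B_\lambda$ and satisfies the norm constraint strictly. Lagrange duality therefore gives $h_K(u)=\min_{\mu\ge0}\psi(\mu)$, attained at some $\mu^*$.

From $\mu^*r^2\le\psi(\mu^*)\le r\|u\|$ we get $\mu^*\le\sqrt n$. Also $\psi(\mu)\le\psi(\mu^*)+(\mu-\mu^*)r^2$ for $\mu\ge\mu^*$. Hence the minimum of $\psi$ over the multiples of $1/r^2$ in $(0,\sqrt n+1]$ is within $1$ of $h_K(u)$. There are polynomially many such points. At each of them, completing the square gives
$$\psi(\mu)=\mu r^2+\frac{\|u\|^2}{4\mu}-\mu\operatorname{dist}^2\left(\frac u{2\mu},B_\lambda\right),$$
which Definition 1 lets us compute to within $\mu/n\le1$. ∎

*Proof of Lemma 6.* We have $0\le h_K(\xi_T)\le n^2$. By Hoeffding's inequality and a union bound over the $2^n$ sets $T$, some fixed list of $n^6$ sign vectors estimates every $F(T)$ to within $1$. With Lemma 5, this gives a polynomial-size circuit whose output $\tilde F$ satisfies $|\tilde F-F|\le3$. Thus
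$$\min\{F(T),k\}=\sum_{j=1}^k\mathbf 1\{\tilde F(T)\ge j\}+O(1).$$
Each of these threshold tests has advantage $o(1)$ between $D$ and $D_0$. The bound is uniform in $j$, since the worst $j$ can be wired into the circuit. Hence
$$\mathbb EF(D_0)\ge\mathbb E\min\{F(D),k\}-o(k).$$

Let $g$ be standard Gaussian, and choose $\tau$ with $\mathbb P\{|g_1|>\tau\}=\rho$. Then $\tau=(1+o(1))\sqrt{2\log(1/\rho)}$. Put $u_i=\operatorname{sign}(g_i)\mathbf 1\{|g_i|>\tau\}$. The vector $u$ has the law of $\xi_{D_0}$, and $\mathbb E[g\mid u]=\tau'u$ for a number $\tau'\ge\tau$. By Jensen's inequality,
$$w(K)\ge\tau'\,\mathbb Eh_K(u)\ge\tau\,\mathbb EF(D_0).\qquad∎$$

*Proof of Lemma 7.* For each $x\in\mathcal X$ with $R_\delta(x)\le\lambda$, fix a point $z(x)\in B_\lambda$ with $\|z(x)-x\|\le\delta\|x\|$. Then $\langle x,z(x)\rangle\ge(1-\delta)\|x\|^2$. For the other $x\in\mathcal X$, set $z(x)=0$. Define
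$$z_c=z(\xi_{S_c}),\qquad\bar z=\frac1Q\sum_{c=1}^Qz_c.$$
We have $\|z_c\|\le2\sqrt k$, and $\bar z\in B_\lambda$ by convexity.

The tiles are disjoint, so the vectors $\xi_{S_c}$ are independent and centered. Therefore $\mathbb E\langle\xi_{S_{c'}},z_c\rangle=0$ for $c'\ne c$, and
$$\mathbb E\langle\xi_D,\bar z\rangle=\frac1Q\sum_c\mathbb E\langle\xi_{S_c},z_c\rangle\ge\frac{1-\delta}Q\sum_c|S_c|\,\mathbb P\{R_\delta(\xi_{S_c})\le\lambda\}.\tag{5}$$
If $r\ge2\sqrt k$, then $\bar z\in K$, which proves (a).

In case (b), the right-hand side of (5) equals $(1-\delta)|D|/Q$. Moreover $\|\mathbb Ez_c\|=\|\mathbb E(z_c-\xi_{S_c})\|\le\delta\sqrt k$, so $\|\mathbb E\bar z\|\le\delta\sqrt k$. By independence, $Y=\|\bar z-\mathbb E\bar z\|$ satisfies $\mathbb EY^2\le4k/Q$.

Let $z'$ be the radial projection of $\bar z$ onto the ball of radius $r$. It lies in $K$, since $0\in B_\lambda$. Using $(Y-\theta)_+\le Y^2/(4\theta)$ with $\theta=Q^{-1/4}\sqrt k$, we get
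$$\mathbb E\|\bar z-z'\|=\mathbb E(\|\bar z\|-r)_+\le\mathbb E(Y-\theta)_+\le\sqrt k\,Q^{-3/4}.$$
Since $\|\xi_D\|\le\sqrt{Qk}$, replacing $\bar z$ by $z'$ in (5) loses at most $kQ^{-1/4}$. ∎

*Proof of Lemma 8.* Let $G=\sqrt m\,\Phi$. With the stated probability, both (P1) and $\|Gx^*\|\le(\sqrt m+\zeta)\|x^*\|$ hold. By (P1) and the separation theorem, the compact convex set $GK$ contains the centered ball of radius $w(K)-r(\sqrt m+\zeta)$. Every $R$-solution satisfies
$$\|G\hat x\|\le\sqrt m\,\|y\|\le(\sqrt m+\zeta+\nu\sqrt m)\|x^*\|,$$
and by (4) this is strictly less than that radius. So $G\hat x=G(\theta z)$ for some $z\in K$ and $0\le\theta<1$. By Definition 2 and convexity, $R(\hat x)\le R(\theta z)\le\theta\lambda<\lambda$. ∎

### D. Proof of Theorem 2

Let $\kappa=\lfloor n^{\eta/4}\rfloor$ and $L=\lfloor n/\kappa^2\rfloor$. Let $\Gamma:\{\pm1\}^\kappa\to\{\pm1\}^n$ be a secure polynomial-time generator. Fix disjoint sets $I_1,\dots,I_\kappa\subseteq[n]$ of size $L$. Obtain $x(s)$ from $\Gamma(s)$ by overwriting the entries in $I_j$ with $s_j$, and let $\mathcal X$ be the set of all $x(s)$.

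For $y=\Phi x(s)$, the sum of the entries of $\Phi^Ty$ over $I_j$ has mean $Ls_j$ and variance at most $2Ln/m$. By Chebyshev's inequality, the signs of these sums give $s$, and hence $x(s)$, except with probability $O(\kappa^3/m)=o(1)$.

For the lower bound, let $x^*$ maximize $R_{1/2}$ over $\mathcal X$, and let $\lambda$ be the maximum. As before, we may assume $\lambda<\infty$. Take $r=\lceil1.5\sqrt n\rceil$. For each $s$, the set $K$ contains a point within $\sqrt n/2$ of $x(s)$. Since $\|x(s)-\Gamma(s)\|\le2\sqrt{n/\kappa}$, we get $h_K(\Gamma(s))\ge(1/2-o(1))n$ for all $s$.

By Lemma 5 and the security of $\Gamma$, a uniform sign vector $\xi$ satisfies $h_K(\xi)\ge0.49n$ w.h.p. Conditioning on the signs of $g$ and applying Jensen's inequality gives
$$w(K)\ge\sqrt{2/\pi}\;\mathbb Eh_K(\xi)\ge(0.39-o(1))n.$$
For $m\le n/50$, $\nu=0$ and $\zeta=n^{1/4}$, the right-hand side of (4) is at most $(0.36+o(1))n$. Lemma 8 completes the proof. ∎

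## References

[1] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. Roy. Statist. Soc. B*, 1996.

[2] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.

[3] R. Baraniuk, V. Cevher, M. Duarte and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2010.

[4] R. Jenatton, J.-Y. Audibert and F. Bach, "Structured variable selection with sparsity-inducing norms," *JMLR*, 2011.

[5] F. Bach, "Structured sparsity-inducing norms through submodular functions," *NIPS*, 2010.

[6] C. Hegde, P. Indyk and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2015.

[7] J. Huang, T. Zhang and D. Metaxas, "Learning with structured sparsity," *JMLR*, 2011.

[8] A. Kyrillidis and V. Cevher, "Combinatorial selection and least absolute shrinkage via the CLASH algorithm," arXiv:1203.2936, 2012.

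[9] M. El Halabi, F. Bach and V. Cevher, "Combinatorial penalties: Which structures are preserved by convex relaxations?" arXiv:1710.06273.

[10] S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[11] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," arXiv:1903.10603.

[12] Y. Traonmilin, R. Gribonval and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[13] A. Bandeira, D. Kunisky and A. Wein, "Computational hardness of certifying bounds on constrained PCA problems," *ITCS*, 2020.

[14] T. d'Orsi, P. Kothari, G. Novikov and D. Steurer, "Sparse PCA: Algorithms, adversarial perturbations and certificates," *FOCS*, 2020.

[15] B. Applebaum, "Pseudorandom generators with long stretch and low locality from random local one-way functions," *SIAM J. Comput.*, 2013.

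[16] I. Johnstone and A. Lu, "On consistency and sparsity for principal components analysis in high dimensions," *JASA*, 2009.

[17] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[18] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[19] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[20] D. Needell and J. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, 2009; arXiv:0803.2392.

[21] J. Håstad, R. Impagliazzo, L. Levin and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[22] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, "Cryptography with constant computational overhead," *STOC*, 2008.

[23] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," *COLT*, 2021.

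[24] O. Goldreich, "Candidate one-way functions based on expander graphs," *ECCC*, 2000.

[25] B. Applebaum and S. Lovett, "Algebraic attacks against random local functions and their countermeasures," *STOC*, 2016.

[26] J. Bien, J. Taylor and R. Tibshirani, "A lasso for hierarchical interactions," *Ann. Statist.*, 2013.

[27] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
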